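# The Size of Linear Models for Single-Depot Vehicle Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard models for scheduling vehicles on $n$ trips between $L$ locations have of the order of $n^2$ or $nL$ variables. This paper asks how small such a model can be. We allow any linear program that is built for the given timetable and is correct for all nonnegative trip demands. There are two main results. First, suppose that the travel times are independent and uniform on a fixed finite set. Then, with probability at least $1-1/L$, every timetable has an exact model with $O(n\log n\log^4 L)$ variables and constraints, for all costs that are linear in fleet size, deadheading and idle time. Second, for every $\varepsilon>0$ and all sufficiently large $L\le n$, there are instances with metric travel times for which every model for the fleet size has at least $nL^{1-\varepsilon}$ inequalities. For operational costs, this bound holds even if the model may err by any prescribed factor. The time–space network is therefore optimal in the worst case, up to a factor $L^{o(1)}$. We also obtain that the stable set polytope of a bipartite graph with $\nu$ vertices on each side has extension complexity $O(\nu\log^4\nu)$ for almost all graphs and $\nu^{2-o(1)}$ for some.

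---

In the single-depot vehicle-scheduling problem (SDVSP), identical vehicles based at one depot must carry out $n$ timetabled trips at minimum cost. The problem is solvable in polynomial time, but its usual formulations have a variable for every pair of trips that can follow each other. Freling, Wagelmans and Paixão (2001) identify this number of arcs as a bottleneck. They also stress that the SDVSP is often a subproblem of multidepot or crew scheduling, so that the bottleneck is passed on to larger models.

Several reductions are known. Bokinge and Hasselström (1980) replace the arcs that pass through the depot by a chain of depot nodes. Freling et al. (2001) remove these arcs under a special cost structure, and in general they work with a sparse core of arcs. The time–space network of Kliewer et al. (2006) has $O(nL)$ arcs if there are $L$ locations. All these models are networks, and none has a bound that is close to linear when there are many locations.

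For general linear programs, the closest work concerns bipartite graphs, which correspond to timetables with at most two trips per vehicle. The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. For a bipartite graph with $\nu$ vertices on each side, it is $O(\nu^2/\log\nu)$ for the convex hull of the edges (Fiorini et al. 2013) and for the stable set polytope (Aprile et al. 2017). To our knowledge, no better bound has been published for random graphs, and the best published lower bound is the $\Omega(\nu\log\nu)$ of Aprile et al. (2017). Hrubeš and Talebanfard (2021) leave open whether $O(\nu^c)$ inequalities always suffice for some $c<2$.

In §1 we define linear models. In §2 we construct a model of nearly linear size for travel times that satisfy a mixing condition, and we show that random travel times from a fixed finite set satisfy it. In §3 we show that some such condition is necessary: in the worst case, no linear model is polynomially smaller than the time–space network. This also answers the question of Hrubeš and Talebanfard in the negative. Section 4 discusses the limits of both results.

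## 1. Mathematical Formulations

We follow the notation of Freling et al. (2001). Trip $i\in N=\{1,\dots,n\}$ starts at location $b_i$ at time $bt_i$, and ends at location $e_i$ at time $et_i>bt_i$. There are $L\ge2$ locations, including the depot $o$. The travel time from $u$ to $v$ is $trav(u,v)\ge0$, with $trav(u,u)=0$. Travel times are *metric* if they are symmetric and satisfy the triangle inequality.

### 1.1. Quasiassignment Formulation

A vehicle costs $K$, a unit of deadheading time costs $\alpha$, and a unit of idle time outside the depot costs $\beta$. All three are nonnegative. The network has a node for each trip, a source, a sink, and the following arcs.

1. A *direct arc* $(i,j)$ exists if $et_i+trav(e_i,b_j)\le bt_j$. It costs $(\alpha-\beta)\,trav(e_i,b_j)+\beta(bt_j-et_i)$.
2. A *depot arc* $(i,j)$ exists if $et_i+trav(e_i,o)+trav(o,b_j)\le bt_j$. It costs $\alpha\,(trav(e_i,o)+trav(o,b_j))$.
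3. The arc from the source to $j$ costs $K+\alpha\,trav(o,b_j)$. The arc from $i$ to the sink costs $\alpha\,trav(e_i,o)$.

For a demand vector $d\in\mathbb R^N_+$, let

$$F(d)=\min\Big\{\sum_a c_ay_a:\ \sum_{a\text{ leaves }i}y_a=\sum_{a\text{ enters }i}y_a=d_i\ \ (i\in N),\ \ y\ge0\Big\}.\tag{1}$$

The SDVSP is the case $d=(1,\dots,1)$. Other demands arise when a trip needs several vehicles, or when a linear relaxation divides the trips among depots. If $\alpha=\beta=0$ and $K=1$, then $F$ is the *fleet size*. The case $\alpha=\beta$ is the special cost structure of Freling et al.

### 1.2. Linear Models

**DEFINITION 1.** A *linear model* for an instance is a linear program

$$\min\{c^Ty:\ Ay\ge Bd+b,\ \ A'y=B'd+b'\}\tag{2}$$

whose value is $F(d)$ for all $d\ge0$. It is a *$\rho$-approximate model* if its value always lies between $F(d)$ and $\rho F(d)$. Its *size* is the number of inequalities, including sign constraints.

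The coefficients may depend on the instance in any way, and the variables need not represent arcs. A relaxation that is within a factor $\rho$ from below becomes $\rho$-approximate after scaling. Formulation (1) is a linear model of size $O(n^2)$, and the time–space network gives one of size $O(nL)$.

## 2. A Model of Nearly Linear Size

### 2.1. Transportation Without Arc Variables

Let $H$ be a bipartite graph with sides $U$ and $V$, and let $\Gamma(A)$ denote the set of neighbors of a set $A$. Nonnegative supplies $s$ on $U$ and requirements $r$ on $V$ are *transportable* if some nonnegative flow on the edges has exactly these totals at the vertices. By the supply–demand theorem (Gale 1957), this holds if and only if $s(U)=r(V)$ and $s(A)\le r(\Gamma(A))$ for all $A\subseteq U$.

The next lemma enforces these inequalities by perfect hashing (Fredman et al. 1984). Kaibel et al. (2012) used perfect hashing in other extended formulations. With a single hash value, (3) reduces to a constraint used by Hrubeš and Talebanfard (2021).

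**LEMMA 2.** *Suppose that $|U|,|V|\le L$ and that $H$ has an edge between any $t$ vertices of $U$ and any $t$ vertices of $V$. Then the set of transportable pairs $(s,r)$ is the projection of a linear system with $O(t^3(|U|+|V|)\log L)$ variables and constraints.*

**PROOF.** A random map from $U$ to $\{1,\dots,t^2\}$ is injective on a given set of at most $t$ vertices with probability at least $1/2$. There are at most $L^t$ nonempty sets of this size. Hence there is a family of $\lceil(t+1)\log_2L\rceil$ maps such that each of these sets is mapped injectively by some member.

For each map $h$ in the family, introduce variables $f^h_{kv}\ge0$ and the constraints

$$\sum_{k=1}^{t^2}f^h_{kv}=r_v\quad(v\in V),\qquad\sum_{v\in\Gamma(u)}f^h_{h(u),v}\ge s_u\quad(u\in U).\tag{3}$$

Add the same system with the two sides interchanged, together with $s,r\ge0$ and $s(U)=r(V)$.

Given a flow, let $f^h_{kv}$ be the amount that $v$ receives from $h^{-1}(k)$. This satisfies (3), and the other side is symmetric.

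Conversely, suppose that the system is satisfied, and let $A\subseteq U$. If $|A|\le t$, choose $h$ injective on $A$ and sum the inequalities in (3) over $u\in A$. No variable occurs twice, so $s(A)\le r(\Gamma(A))$. If $|A|>t$, then $B=V\setminus\Gamma(A)$ has fewer than $t$ elements. The symmetric argument gives $r(B)\le s(\Gamma(B))\le s(U\setminus A)$. Since $s(U)=r(V)$, again $s(A)\le r(\Gamma(A))$. □

### 2.2. The Model

**DEFINITION 3.** Travel times are *$(Z,C,t)$-mixed* if the locations can be partitioned into $Z$ zones such that the following holds for every ordered pair of zones $P,Q$, possibly equal. The travel times from $P$ to $Q$ between distinct locations take at most $C$ values. Moreover, given any $t$ locations of $P$ and any $t$ locations of $Q$, each of these values is the travel time from one of the former to a different one of the latter.

**THEOREM 4.** *If the travel times are $(Z,C,t)$-mixed, then for every timetable with $n\ge2$ trips and all $\alpha,\beta,K$, there is a linear model with $O(ZCt^3\,n\log n\log L)$ variables and constraints.*

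**PROOF.** We partition the arcs between trips into groups, and replace the variables of each group by a smaller system.

Fix zones $P,Q$ and one of their travel times $k$. List the times $et_i+k$ of the trips ending in $P$ and the times $bt_j$ of the trips starting in $Q$ in increasing order, with the former first in case of ties. Split the list in half. Let $I$ be the set of ending trips in the first half and $J$ the set of starting trips in the second half. Continue recursively in both halves. Each pair of listed trips with $et_i+k\le bt_j$ lies in exactly one of the resulting sets $I\times J$, and no other pair does. Each trip occurs in $O(\log n)$ of these sets.

The group of $(I,J)$ consists of the direct arcs $(i,j)\in I\times J$ with $e_i\ne b_j$ and $trav(e_i,b_j)=k$. Let $s_i$ and $r_j$ be the flows that leave $i$ and enter $j$ within this group. The cost of the group is

$$\sum_{j\in J}\big((\alpha-\beta)k+\beta\,bt_j\big)r_j-\sum_{i\in I}\beta\,et_i\,s_i.$$

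Thus the objective and the equations of (1) depend on the group only through $(s,r)$.

Whether a pair in $I\times J$ belongs to the group depends only on its locations. A nonnegative pair $(s,r)$ therefore comes from a flow if and only if its totals per location are transportable in the corresponding graph on locations. By Definition 3, Lemma 2 applies to this graph. It expresses the condition with $O(t^3(|I|+|J|)\log L)$ variables and constraints. The sum of $|I|+|J|$ over all groups is $O(ZCn\log n)$.

The direct arcs with $e_i=b_j$ are split in the same way, one location at a time. So are the depot arcs, using the times $et_i+trav(e_i,o)$ and $bt_j-trav(o,b_j)$. In these groups, each arc cost is again a term depending on $i$ plus a term depending on $j$. The groups are complete bipartite graphs, so one balance equation describes each of them. Their total size is $O(n\log n)$. The source and sink arcs are kept. □

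### 2.3. Random Travel Times

**COROLLARY 5.** *Let the locations be partitioned into $Z$ zones, with a finite set of possible travel times for each pair of zones. Suppose that the travel times between distinct locations are independent, either for ordered or for unordered pairs, and take each possible value with probability at least $p>0$. Then, with probability at least $1-1/L$, all timetables with $n\ge2$ trips have linear models with $O(Zp^{-4}\,n\log n\log^4L)$ variables and constraints, for all $\alpha,\beta,K$.*

**PROOF.** We have $C\le1/p$. Put $t=1+\lceil6p^{-1}\ln L\rceil$. Two sets of $t$ locations determine at least $t(t-1)/2$ independent travel times. These all miss a given value with probability at most $e^{-pt(t-1)/2}\le L^{-3t}$. Hence Definition 3 fails with probability at most $L^{2t}L^{-3t}/p\le tL^{-t}\le1/L$. □

For example, the corollary covers arbitrary zone-to-zone times to which an independent, uniform delay of zero or one minute is added. It also covers an arbitrary matrix with entries in $\{1,\dots,D\}$ in which each entry is independently redrawn, uniformly, with probability $\eta$. In that case $Z=1$ and $p=\eta/D$.

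Networks cannot achieve this size. Let the travel times be uniform on $\{1,2\}$. Let $n/2$ trips end at time 0 and $n/2$ trips start at time 1, all at different locations. The compatibility relation is then uniform among $2^{n^2/4}$ possibilities. Directed graphs with at most $R$ arcs represent only $2^{O(R\log(n+R))}$ relations by reachability, so almost always $R=\Omega(n^2/\log n)$.

Finally, almost every bipartite graph with $\nu$ vertices on each side satisfies the hypothesis of Lemma 2 with $t=O(\log\nu)$. Adding the equation $s(U)=1$ describes the convex hull of its edges with $O(\nu\log^4\nu)$ inequalities. The stable set polytope needs only $O(\nu)$ more, by linear programming duality (Aprile et al. 2017, Lemma 5 and the proof of Theorem 1).

## 3. A Lower Bound for All Linear Models

**THEOREM 6.** *For every $\varepsilon\in(0,1)$ there are $L_0$ and $\gamma>0$ such that the following hold for all $n\ge L\ge L_0$. Each instance has at most $n$ trips, at most $L$ locations, and integer metric travel times.*

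*(a) For some instance, every linear model for the fleet size has size at least $nL^{1-\varepsilon}$. If $n=L$, this also holds for all $(1+\gamma)$-approximate models.*

*(b) For every $\rho\ge1$, there is an instance with $\alpha=\beta=1$ and $K=0$ for which every $\rho$-approximate model has size at least $nL^{1-\varepsilon}$.*

The *nonnegative rank* $\operatorname{rk}_+$ of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it. For a graph $G$, let $M_G$ have a row for each edge $e$, a column for each stable set $I$, and entries $M_G(e,I)=1-|e\cap I|$. We derive Theorem 6 from the following result.

**THEOREM 7.** *For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ with the following property. For all sufficiently large $\nu$, there is a bipartite graph $G$ with $\nu$ vertices on each side such that every nonnegative matrix within $\gamma$ of $M_G$ in each entry has nonnegative rank at least $\nu^{2-\varepsilon}$.*

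By the factorization theorem of Yannakakis (1991), $\operatorname{rk}_+M_G$ is a lower bound on the extension complexity of the stable set polytope and of the convex hull of the edges. The worst-case exponent for both polytopes is thus 2.

### 3.1. From Graphs to Timetables

**PROOF OF THEOREM 6.** We first adapt Yannakakis's argument. Consider an exact or approximate model (2) of size $R$, with value $\tilde F(d)\ge F(d)$. Call $\theta\in\mathbb R^N$ *valid* if $\theta^Td\le F(d)$ for all $d\ge0$. For valid $\theta$, Farkas' lemma gives nonnegative multipliers $\pi,\mu,\mu_0$ such that

$$c^Ty-\theta^Td=\pi^T(Ay-Bd-b)+\mu^Td+\mu_0$$

for all feasible $(y,d)$ with $d\ge0$. Take an optimal $y$ for each $d$. For any finite sets of demands and valid vectors, we obtain

$$\operatorname{rk}_+\big(\tilde F(d)-\theta^Td\big)_{d,\theta}\le R+n+1.\tag{4}$$

Let $G$ be given by Theorem 7 for $\varepsilon/2$ and $\nu=\lfloor(L-1)/2\rfloor$, with sides $U$ and $V$. The locations are its vertices and the depot. Adjacent vertices are at distance 1, other distinct vertices are at distance 2, and all vertices are at distance $D$ from the depot. This is a metric for every integer $D\ge1$.

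There are $\lfloor n/L\rfloor$ periods, which start $4D+1$ time units apart. Measured from its start, each period contains:

- a trip from the depot to each $u\in U$ during $[0,D]$;
- a trip from each $v\in V$ to the depot during $[D+1,2D+1]$;
- one round trip from the depot to itself during $[0,2D+1]$.

Any trips in different periods can be linked through the depot. Within a period, the only arcs are the direct arcs corresponding to the edges of $G$.

Let $M^*$ be block diagonal, with one copy of $M_G$ for each period. A nonnegative rank-one summand of $M^*$ is supported in a single block. Hence

$$\operatorname{rk}_+M^*\ge\lfloor n/L\rfloor\,\nu^{2-\varepsilon/2}\ge nL^{1-\varepsilon}+n+1\tag{5}$$

when $L$ is large.

(a) Take $D=1$. For a period and a stable set $I$, let $\theta$ be the incidence vector of the trips of $I$ and the round trip in that period. A route contains at most one of these trips, so $\theta$ is valid by path decomposition. For a period and an edge $e$, let $d$ be the incidence vector of the two trips of $e$ in that period and the round trips of all other periods. Then $F(d)=1$. For an exact model, the matrix in (4) is $M^*$, and (5) gives the bound. If $n=L$, there is one period, and a $(1+\gamma)$-approximate model gives a matrix within $\gamma$ of $M_G$.

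(b) For a period and a stable set $I$, put $\theta=D$ on the trips of $I$ in that period, $\theta=-D$ on the other trips of $U\cup V$ in that period, and $\theta=0$ elsewhere. Regard these as prices for leaving a $U$-trip and for entering a $V$-trip. An arc within a period has total price at most zero. Any other arc costs at least $D$ for each priced end. So $\theta$ is valid.

For a period and an edge $e$, let $d$ be the incidence vector of the two trips of $e$ only. Then $0\le\tilde F(d)\le\rho F(d)\le\rho$. The matrix with entries $-\theta^Td$ is $2DM^*$. After division by $2D$, the matrix in (4) is thus within $\rho/(2D)$ of $M^*$.

The matrices of nonnegative rank at most a given number form a closed set, because each summand is bounded by the sum. For large $D$, independent of the model, the matrix in (4) therefore has nonnegative rank at least $\operatorname{rk}_+M^*$. Now apply (5). □

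### 3.2. Two Families of Sets

To prove Theorem 7, we first find a function of constant size that is not a nonnegative combination of simple terms. In §3.3 we transfer this property to a large matrix. This strategy is due to Chan et al. (2016), Göös et al. (2016) and Kothari et al. (2017). To reach exponent 2, we must allow each term to depend arbitrarily on one of its two arguments.

Let $\Omega$ be a finite set and $k$ a positive integer. A *pattern* is a pair $(x,z)$ of disjoint subsets of $\Omega$, each with at most $k$ elements. Write $[\cdot]$ for the indicator of a statement. A *term of width $\ell$* is a function on patterns of the form

$$[x\cap J=x_0]\,[z=z_0]\qquad\text{or}\qquad[x=x_0]\,[z\cap J=z_0],\qquad|J|\le\ell.$$

Given families $\mathcal X,\mathcal Z$ of subsets of $\Omega$, put $\sigma(x,z)=0$ if $x$ contains a member of $\mathcal X$ or $z$ contains a member of $\mathcal Z$. Otherwise put $\sigma(x,z)=1$.

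**PROPOSITION 8.** *For every positive integer $\kappa$ there are $\Omega,k,\mathcal X,\mathcal Z$ such that every member of $\mathcal X$ meets every member of $\mathcal Z$, and $\sigma$ is not a nonnegative combination of terms of width $\kappa k$.*

**PROOF.** The proof has four steps.

*Step 1. The families.* The set $\Omega$ is the disjoint union of *tables* $P_1,\dots,P_m$ and $Q_1,\dots,Q_m$. Let $P$ and $Q$ be the unions of the two sides. In each pair $P_i,Q_j$, one table is declared to *beat* the other. We require that any set of at most $3\kappa+1$ tables on one side is beaten by a single table on the other side. As in Erdős (1963), a random choice works for large $m$, since it fails with probability at most $2m^{3\kappa+1}(1-2^{-3\kappa-1})^m$.

Put $\mu=2\cdot48^2$ and $h=12\kappa\mu m$. Choose an integer $r\ge\mu h$ with $m^2r^2+1\le2^r$. Each table has $b=mr^2$ *rows*, each row has $r$ *cells*, and each cell has $r$ elements. Put $k=3b$.

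A member of $\mathcal X$ consists of one element from each row of some $P_i$, together with one complete row from each table that beats $P_i$. All such choices are allowed. The family $\mathcal Z$ is defined symmetrically, starting from some $Q_j$. Members have at most $2b$ elements. Two members based on $P_i$ and $Q_j$ meet in whichever of these tables beats the other.

We claim the following.

> (∗) A set $H$ with $|H|\le(3\kappa+1)b$ that meets every member of $\mathcal X$ contains a row of $P$.

At most $3\kappa+1$ tables $Q_j$ have all their rows met by $H$. Choose $P_i$ that beats them all. Every table that beats $P_i$ then has a row disjoint from $H$. If $H$ contained no row of $P_i$, we could choose a member of $\mathcal X$ disjoint from $H$. This proves (∗).

*Step 2. Restriction to small patterns.* Suppose that $\sigma$ is a combination, with positive coefficients, of terms of width $3\kappa b$. Call a pattern *small* if $x\subseteq P$, $z\subseteq Q$ and $|x|,|z|\le b$. Every table is beaten by some table, so every member of $\mathcal X$ meets $Q$ and every member of $\mathcal Z$ meets $P$. Hence $\sigma=1$ on small patterns.

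Consider a term $[x\cap J=x_0][z=z_0]$ of the combination that equals 1 on some small pattern. Then $x_0\subseteq P\cap J$, $z_0\subseteq Q$ and $|x_0|,|z_0|\le b$. The set $(J\setminus x_0)\cup z_0$ meets every $X\in\mathcal X$. Otherwise $(x_0\cup X,z_0)$ would be a pattern on which the term is 1 and $\sigma$ is 0. By (∗), $J\setminus x_0$ contains a row of $P$.

Call a function $g$ on $\{x\subseteq P:|x|\le b\}$ *admissible* if $g\le1$ and

$$g(x)=\sum_lc_l\,[x\cap J_l=x_l],\tag{6}$$

where $c_l\ge0$, $x_l\subseteq J_l\subseteq P$, $|J_l|\le3\kappa b$, and each $J_l\setminus x_l$ contains a row. Define admissibility for $Q$ in the same way. Collecting the terms of each kind, we obtain admissible functions $g_z$ and $g'_x$ with

$$g_z(x)+g'_x(z)=1\qquad\text{for all small patterns }(x,z).\tag{7}$$

*Step 3. An estimate for admissible functions.* Choose one element uniformly and independently from every cell of $P$. For a set $S$ of rows, let $Y_S$ be the set of chosen elements in these rows. We show that, for $g$ as in (6) and $|S|=h$,

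$$\sum_lc_l\Pr(x_l\subseteq Y_S\subseteq J_l)\le16^{-hr}.\tag{8}$$

We compare with inputs on which terms are overcounted, an idea also used by Rothvoss (2017). Form a random set $x$ as follows. Independently in each of the $hr$ cells of $S$, choose a size uniformly from $\{0,1,\mu\}$, and then a uniform subset of that size. Take no other elements. Then $|x|\le\mu hr\le b$, so $\mathbb E\,g(x)\le1$. It suffices to show for each $l$ that

$$\Pr(x_l\subseteq Y_S\subseteq J_l)\le16^{-hr}\Pr(x\cap J_l=x_l).\tag{9}$$

We may assume that $x_l$ lies in the cells of $S$, with at most one element in each, since otherwise the left side is zero. Both probabilities are then products over these cells. Let $\varphi$ be the fraction of a given cell that lies in $J_l\setminus x_l$. Call the cell *light* if $\varphi\le1/(2\mu)$.

- If the cell has no element of $x_l$, its left factor is $\varphi$. Its right factor is at least $1/3$, from size 0.
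- If the cell has an element of $x_l$, its left factor is $1/r$. Its right factor is at least $1/(3r)$, from size 1. If the cell is light, the right factor is also at least $\mu/(6r)$. Indeed, a subset of size $\mu$ contains this element with probability $\mu/r$, and it then meets $J_l\setminus x_l$ with probability at most $\mu\varphi\le1/2$.

The ratio of the left factor to the right factor is thus at most 3 in every cell, and at most $6/\mu=3/48^2$ in a light cell. At most $2\mu|J_l|/r\le hr/2$ cells are not light. The product of the ratios is at most $3^{hr}48^{-hr}$, which proves (9).

*Step 4. The contradiction.* Define the linear functional

$$\Lambda(g)=\mathbb E\sum_{|S|\le h}(-1)^{|S|}\sum_{x\subseteq Y_S}(-1)^{|x|}g(x)=\sum_x\lambda(x)g(x),$$

where $S$ ranges over sets of rows of $P$. It involves only sets with $|x|\le hr\le b$. For $g=1$, only $S=\emptyset$ contributes. There are $m^2r^2$ rows, so

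$$\sum_x\lambda(x)=1,\qquad\sum_x|\lambda(x)|\le(m^2r^2+1)^h\,2^{hr}\le4^{hr}.$$

For the function $[x\cap J_l=x_l]$, the inner sum equals $(-1)^{|x_l|}[x_l\subseteq Y_S\subseteq J_l]$. Fix a row contained in $J_l\setminus x_l$. Adding this row to $S$ leaves the inner sum unchanged and reverses the sign $(-1)^{|S|}$. All contributions therefore cancel, except those of the sets $S$ of size $h$ that omit this row. By (8), every admissible $g$ satisfies

$$|\Lambda(g)|\le(m^2r^2)^h\,16^{-hr}\le8^{-hr}.$$

Let $\lambda'$ be the corresponding coefficients for $Q$. Multiply (7) by $\lambda(x)\lambda'(z)$ and sum. This gives $1\le2\cdot4^{hr}8^{-hr}$, which is false. □

### 3.3. Construction of the Graph

**PROOF OF THEOREM 7.** Choose an integer $\kappa\ge54/\varepsilon$, and apply Proposition 8 with $5\kappa$ in place of $\kappa$. Put $a=\kappa k$, so that the terms have width $5a$.

Write $\langle\cdot,\cdot\rangle$ for the inner product of functions on patterns. By Farkas' lemma, there is a function $w$ with $\langle w,\sigma\rangle>0$ and $\langle w,T\rangle\le0$ for all terms $T$. After subtracting a small constant and scaling, we may assume that

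$$|w|\le1,\qquad\langle w,\sigma\rangle>0,\qquad\langle w,T\rangle<0\ \text{ for every nonzero term }T.\tag{10}$$

These objects are now fixed. All asymptotic notation refers to an integer $q\to\infty$.

Put $\nu=q^a$ and $\delta=q^{-3}$. Take sets $U,V$ of $\nu$ vertices each. Give every vertex $v$ a random set $S_v\subseteq\Omega\times\{1,\dots,q^5\}$, including each element independently with probability $\delta$. Join $u\in U$ and $v\in V$ if $S_u\cap S_v=\emptyset$.

A *pointer* is a map $f:\Omega\to\{1,\dots,q^5\}$. Put $S_v(f)=\{i:(i,f(i))\in S_v\}$. For an edge $e=uv$, write $e(f)=(S_u(f),S_v(f))$; these two sets are disjoint.

Let $I_f$ consist of the $u\in U$ for which $S_u(f)$ contains a member of $\mathcal X$, and the $v\in V$ for which $S_v(f)$ contains a member of $\mathcal Z$. Since members of the two families meet, $I_f$ is stable. If $e(f)$ is a pattern $(x,z)$, then $M_G(e,I_f)=\sigma(x,z)$, and we define

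$$W(e,f)=w(x,z)\,\delta^{-|x|-|z|}.$$

Otherwise we put $W(e,f)=0$. Note that $|W|\le q^{6k}$. The proof now has three steps.

*Step 1. Two properties of the graph.* A distribution on maps from a subset of $\Omega$ to $\{1,\dots,q^5\}$ is *spread* if, for every $j$, any prescribed values on any $j$ coordinates have probability at most $q^{-4j}$.

A *test* consists of disjoint sets $x,z\subseteq\Omega$ with $1\le|x|+|z|\le2k+1$, and a spread distribution on maps $f$ defined on $x\cup z$. A pair $(u,v)\in U\times V$ *passes* the test if

$$\Big|\delta^{-|x|-|z|}\Pr_f\big(x\subseteq S_u(f),\ z\subseteq S_v(f)\big)-1\Big|\le q^{-1/4}.\tag{11}$$

Put $s_0=2q^{10k+5}$. We show that the following hold with probability $1-o(1)$.

(i) For every test, every list of $s_0$ pairs $(u,v)$ contains a passing pair, provided that the $u$ are distinct if $x\ne\emptyset$ and the $v$ are distinct if $z\ne\emptyset$.

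(ii) At least half of the pointers $f$ have the property that, for every pattern $(x,z)$, the number of edges with $e(f)=(x,z)$ is $(1+o(1))\delta^{|x|+|z|}\nu^2$.

For (i), fix a test and a pair. Let $j=|x|+|z|$, and let $\xi$ be the expression inside the absolute value in (11). Let $X_f$ be the indicator of the event in (11). It is a product of $j$ independent Bernoulli variables indexed by the elements $(i,f(i))$. For a fixed positive integer $g$,

$$\mathbb E\,\xi^{2g}=\mathbb E_{f_1,\dots,f_{2g}}\ \mathbb E\prod_{l=1}^{2g}(\delta^{-j}X_{f_l}-1),$$

where the $f_l$ are independent samples from the test distribution.

Let $\Delta$ be $2gj$ minus the number of distinct elements $(i,f_l(i))$. The inner expectation vanishes unless each $f_l$ shares an element with another, and this forces $\Delta\ge g$. Expanding the product bounds its absolute value by $4^g\delta^{-\Delta}$.

There is only a constant number of ways to specify which elements repeat which earlier ones. By exposing the $f_l$ in order and using spreadness, we see that a given value of $\Delta$ has probability $O(q^{-4\Delta})$. Hence $\mathbb E\,\xi^{2g}=O(q^{-g})$. With $g=6a+1$, Markov's inequality gives, for large $q$,

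$$\Pr\big(|\xi|>q^{-1/4}/2\big)\le\nu^{-3}.\tag{12}$$

For given $x,z$, a distribution is a vector with $q^{5j}$ coordinates. Divide the range of each coordinate into intervals of length at most $q^{-8j-1/4}/2$. This needs at most $q^{8j+1}\le\nu$ intervals. In each resulting box that contains a spread distribution, select one as a representative. There are at most $\nu^{s_0/2}$ representatives, and passing to the representative changes $\xi$ by at most $q^{-1/4}/2$.

The events (12) are independent for the pairs of a list as in (i), and there are at most $\nu^{2s_0}$ lists. Thus (i) fails with probability at most $3^{|\Omega|}\nu^{s_0/2+2s_0-3s_0}=o(1)$.

For (ii), fix $f$ and $(x,z)$. The expected number of edges in question is

$$\nu^2\delta^{|x|+|z|}(1-\delta)^{2|\Omega|-|x|-|z|}(1-\delta^2)^{|\Omega|(q^5-1)}=(1-o(1))\,\delta^{|x|+|z|}\nu^2.$$

Pairs without a common vertex are independent, so the variance is at most $2\nu^3$. By Chebyshev's inequality, a relative deviation of $1/q$ has probability $O(q^{12k+2}/\nu)=o(1)$. Markov's inequality, applied to the fraction of pointers for which some pattern deviates, gives (ii).

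Fix a graph $G$ satisfying (i) and (ii).

*Step 2. Stars and matchings.* Put $s=q^{16k+7}$. A *piece* is a star or a matching with $s$ edges. We claim that every piece $R$ satisfies

$$\sum_{e\in R}W(e,f)\le s/q\tag{13}$$

for all pointers $f$ outside a fraction of at most $\nu^{-5}$.

Suppose not, and let $\Phi$ be the set of violating pointers. If $R$ is a star, we may assume by symmetry that its center $u$ lies in $U$. In that case, replace $\Phi$ by a largest subset on which $S_u(f)$ has a constant value $x_0$. In both cases, $\Phi$ contains more than a fraction $2^{-|\Omega|}\nu^{-5}>q^{-5a-1}$ of all pointers.

Let $f$ be uniform on $\Phi$. As in Göös et al. (2016), choose a maximal set $J\subseteq\Omega$ for which some map $\psi$ on $J$ satisfies $\Pr(f|_J=\psi)\ge q^{-4|J|}$. The empty set satisfies this condition. The probability is less than $q^{5a+1-5|J|}$, so $|J|\le5a$. Condition on $f|_J=\psi$. By maximality, the restriction of $f$ to $\Omega\setminus J$ is now spread.

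Consider the tests given by its marginals, with $x,z\subseteq\Omega\setminus J$. For a star, use only those with $x=\emptyset$. By (i), all but at most $3^{|\Omega|}s_0$ edges of $R$ pass all these tests. Let $e=uv$ be an edge that does. The sets $x_J=S_u(f)\cap J$ and $z_J=S_v(f)\cap J$ are constant.

Suppose first that $R$ is a matching, and let $(x,z)$ be a pattern. By (11), the event that $S_u(f)\supseteq x\setminus J$ and $S_v(f)\supseteq z\setminus J$ has probability $(1+o(1))\delta^{|x\setminus J|+|z\setminus J|}$. As $S_u(f)$ and $S_v(f)$ are disjoint, any further element of either set outside $J$ lies outside $x\cup z$. The tests with one more element show that this accounts for only a fraction $O(\delta)$ of the event. Therefore

$$\Pr\big(e(f)=(x,z)\big)=(1+o(1))\,\delta^{|x\setminus J|+|z\setminus J|}\,T(x,z),$$

where $T(x,z)=[x\cap J=x_J][z\cap J=z_J]$. For a star, the same argument gives

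$$\Pr\big(e(f)=(x,z)\big)=(1+o(1))\,\delta^{|z\setminus J|}\,T(x,z),$$

where $T(x,z)=[x=x_0][z\cap J=z_J]$.

In both cases $T$ is a sum of terms, and $\mathbb E\,W(e,f)$ is a positive multiple of

$$\sum_{(x,z)}(1+o(1))\,w(x,z)\,T(x,z).$$

The errors are uniform, and there are finitely many functions $T$. By (10), this sum is nonpositive for large $q$.

The remaining edges contribute at most $3^{|\Omega|}s_0q^{6k}\le s/q$. So (13) holds in expectation over a subset of $\Phi$, which contradicts the definition of $\Phi$.

*Step 3. The nonnegative rank.* Let $\gamma\le1/2$ be $\langle w,\sigma\rangle$ divided by twice the number of patterns. Suppose that $M'$ is within $\gamma$ of $M_G$ in each entry and that

$$M'(e,I)=\sum_{l=1}^{m}A_l(e)B_l(I),\qquad A_l,B_l\ge0,\qquad m\le\nu^2q^{-38k-15}.$$

While the support of $A_l$ contains a piece, subtract the largest multiple of its incidence vector that keeps $A_l$ nonnegative. Each subtraction shrinks the support, so at most $\nu^2$ pieces are used. The support of the remainder has maximum degree and matching number below $s$. By König's theorem, it has at most $s^2$ edges.

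In total, at most $\nu^4$ pieces are used. By Step 2 and (ii), some pointer $f$ satisfies (13) for all these pieces and has the edge counts in (ii).

The column $M'(\cdot,I_f)$ has entries at most 2. It is a nonnegative combination of incidence vectors of pieces, plus a nonnegative remainder supported on at most $ms^2$ edges. Summing the column shows that the coefficients of the pieces add up to at most $2\nu^2/s$. Hence

$$\sum_eW(e,f)M'(e,I_f)\le\frac{2\nu^2}{s}\cdot\frac sq+2ms^2q^{6k}\le\frac{4\nu^2}{q}.$$

On the other hand, (ii) and the choice of $\gamma$ give

$$\sum_eW(e,f)M'(e,I_f)\ge\big(\tfrac12\langle w,\sigma\rangle-o(1)\big)\nu^2.$$

For large $q$ this is a contradiction. Thus

$$\operatorname{rk}_+M'>\nu^{2-(38k+15)/a}\ge\nu^{2-53/\kappa}.$$

For a general $\nu$, take $q=\lfloor\nu^{1/a}\rfloor$ and add isolated vertices. Since $53/\kappa<\varepsilon$, the theorem follows. □

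## 4. Conclusions

For linear models that are valid for all trip demands, we have determined the exponent of the necessary size in two settings. If the travel times are independent and uniform on a fixed finite set, then with high probability a nearly linear number of variables and constraints suffices for every timetable. In the worst case over metric travel times, the size $O(nL)$ of the time–space network is optimal up to a factor $L^{o(1)}$. For operational costs under the special cost structure, allowing any prescribed approximation factor does not change this.

Both results have limits. The model of §2 has few rows and columns, but it is dense, and we claim no improvement in running time. The lower bound does not apply to programs that are correct only for demands in $\{0,1\}$. Its instances come from a probabilistic construction, and it gives no bound for planar or Euclidean travel times. We also do not know whether, for each fixed $\gamma>0$, the fleet size always has a $(1+\gamma)$-approximate model of size $O(n^c)$ with some $c=c(\gamma)<2$.
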